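# The isotropic position of random polytopes with vertices on symmetric convex surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_N$ be the symmetric convex hull of $N$ independent points drawn from the cone measure of an isotropic symmetric convex body $K\subset\mathbb R^n$, and put $p=\log(2N/n)$. Prochno, Thäle and Turchi bounded the isotropic constant of $K_N$ by showing that the average of $\|x\|_2^2$ over $K_N$ is at most $CL_K^2p^2$ with high probability. For $C\le p\le cn$ we prove that the worst-case order of this average is $L_K^2(p+p^5/n^3)$. In this range, their logarithmic loss can therefore be removed for all symmetric $K$, without changing the position of $K_N$, precisely when $\log N=O(n^{3/4})$. Their estimate is optimal when $p$ is proportional to $n$. The extremal bodies depend on $N$ and are unconditional.

## 1. Introduction and main results

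### 1.1. Motivation, background and overview

For a symmetric convex body $Q\subset\mathbb R^n$ with volume $|Q|$, put
$$\sigma_Q(\theta)^2=\frac1{|Q|}\int_Q\langle x,\theta\rangle^2\,dx,\qquad I(Q)^2=\frac1{|Q|}\int_Q\|x\|_2^2\,dx,\qquad \ell(Q)=\frac{I(Q)}{\sqrt n\,|Q|^{1/n}}.$$
The isotropic constant $L_Q$ is the minimum of $\ell(TQ)$ over $T\in GL(n)$. It is bounded below by a positive absolute constant. The body is isotropic if $|Q|=1$ and $\sigma_Q$ is constant on the unit sphere, and then $\ell(Q)=L_Q$.

Let $K$ be isotropic and let $K_N=\operatorname{conv}\{\pm V_1,\dots,\pm V_N\}$, where the $V_i$ are independent and follow the cone probability measure $\mu_K$ on $\partial K$. Throughout, $p=\log(2N/n)$. Using the method of Klartag and Kozma [KK], Prochno, Thäle and Turchi [PTT] showed that, with high probability,
$$I(K_N)^2\le CL_K^2p^2.\tag{1.1}$$
For $N\le e^{\sqrt n}$ they deduced $L_{K_N}\le\ell(K_N)\le C\sqrt p$. The corresponding bounds for log-concave samples are in [ALT, GHT], and finer asymptotics for the isotropic constant of Gaussian polytopes are in [KP].

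Klartag and Lehec [KL] have since proved that all isotropic constants are bounded. Their theorem extends the bound $\ell(K_N)\le C\sqrt p$ to $N\le e^n$. It does not improve (1.1), because it does not identify the isotropic position of $K_N$. What remains open is how closely $K_N$ inherits the position of $K$. We know of no earlier improvement of (1.1) for all symmetric bodies, and of no earlier example in which $\ell(K_N)$ is unbounded. For $C\le p\le cn$ we prove that, with high probability,

1. $\ell(K_N)\ge c(1+p^2/n^{3/2})$ for a suitable unconditional $K$;
2. $\ell(K_N)\le C(1+p^2/n^{3/2})$ for every symmetric $K$.

Section 2 collects preliminaries. Section 3 contains the estimate behind the example, and Section 4 passes from floating bodies to random polytopes. The two theorems are proved in Sections 5 and 6.

### 1.2. Main results I – an unconditional example

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, whenever $C\sqrt{n\log n}\le p\le cn$, some isotropic unconditional convex body $K\subset\mathbb R^n$ (depending on $N$) satisfies*
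$$\sigma_{K_N}(e_1)^2\ge cL_K^2\,\frac{p^5}{n^3}\qquad\text{and}\qquad \ell(K_N)\ge c\,\frac{p^2}{n^{3/2}}$$
*with probability at least $1-Cn/p^2$.*

*Remark 1.* When $p$ is a small multiple of $n$, the theorem shows that (1.1) and the bound $\ell(K_N)\le C\sqrt p$ are optimal. For unconditional bodies, the proofs in [DGG, PTT] integrate the $1$-norm instead of the $2$-norm. The theorem shows that the $2$-norm would not have sufficed.

*Remark 2.* The covariance matrix of $K_N$ degenerates much earlier than its trace does. In the example, its smallest eigenvalue is at most $L_{K_N}^2|K_N|^{2/n}\le CL_K^2p/n$. Its condition number is therefore at least $cp^4/n^2$. This is unbounded already for $N=e^{C\sqrt{n\log n}}$, just beyond the range of the general theorem in [PTT].

### 1.3. Main results II – the matching upper bound

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that, for every isotropic symmetric convex body $K\subset\mathbb R^n$ and $C\le p\le cn$,*
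$$I(K_N)^2\le CL_K^2\Bigl(p+\frac{p^5}{n^3}\Bigr)\qquad\text{and}\qquad\ell(K_N)\le C\Bigl(1+\frac{p^2}{n^{3/2}}\Bigr)$$
*with probability at least $1-Cn^{-1/3}$.*

*Remark 3.* On the same event $|K_N|^{1/n}\ge cL_K\sqrt{p/n}$, and hence $I(K_N)^2\ge cL_K^2p$. Together with Theorem 1.1, this shows that both bounds are sharp in the whole range. The proofs also apply to points chosen uniformly in $K$. We do not know whether Theorem 1.2 holds for non-symmetric $K$.

*Remark 4.* The exponent has the following informal explanation. A typical point of $K_N$ behaves like an average of $n/p$ points of $K$. Weighting by volume biases these points, and can move them $p^2/n$ standard deviations along a fixed line. Averaging with random signs then gives the variance $(p/n)(p^2/n)^2$.

## 2. Preliminaries

### 2.1. Basic notation

We write $x_\theta=\langle x,\theta\rangle$, and $h_Q$ and $\|\cdot\|_Q$ for the support function and the norm of $Q$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants implicit in $O(\cdot)$ and $\asymp$ are absolute too. Constants in hypotheses are taken as large or as small as needed, so $n$ is always large. A random vector is *standardized* if it is centred and has identity covariance.

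### 2.2. Log-concave random vectors

Let $X$ be log-concave in $\mathbb R^k$. Its centroid body $Z_q(X)$ has support function $\|X_\theta\|_{L^q}$. We use the following facts, for which [BGVV] is a general reference.

**(L1)** (Borell) For a seminorm $\varphi$ and $1\le r\le q$, we have $\|\varphi(X)\|_{L^q}\le C(q/r)\|\varphi(X)\|_{L^r}$. If $\mathbf P(\varphi(X)\le a)\ge2/3$, then $\|\varphi(X)\|_{L^2}\le Ca$.

**(L2)** For $k\le2$, a standardized log-concave density is at most $Ce^{-c\|x\|_2}$. For $k=1$, the maximum of the density of $X$ is of order $(\operatorname{Var}X)^{-1/2}$.

**(L3)** (Paouris' inequality, in the form of [A+]) For $q\ge1$,
$$(\mathbf E\|X\|_2^q)^{1/q}\le C\Bigl(\mathbf E\|X\|_2+\max_{\|\theta\|_2=1}\|X_\theta\|_{L^q}\Bigr).$$

**(L4)** If $X$ is centred and $1\le q\le k$, then $|Z_q(X)|^{1/k}\asymp\sqrt{q/k}\,(\det\operatorname{Cov}X)^{1/2k}$. The lower bound uses [KL]; see [GHT, Theorem 2.2]. If $X$ is uniform on a symmetric convex body, that body is contained in $CZ_k(X)$.

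**(L5)** (Letwin [L, Theorem 1.2]) If $X$ is standardized and $A$ is a symmetric matrix, then $\operatorname{Var}\langle AX,X\rangle\le8\|A\|_{HS}^2$. By the Cauchy–Schwarz inequality, $\|\mathbf E[X_\theta\,X\otimes X]\|_{HS}^2\le8\|\theta\|_2^2$.

With another constant, (L5) also follows from the Kannan–Lovász–Simonovits theorem; see [BKL]. The proof of Theorem 1.1 uses neither (L5) nor [KL].

Finally, let $f$ be an even integrable log-concave function on $\mathbb R$ and $T(z)=\int_z^\infty f$. Since $\log T$ is concave,
$$f(z)\ge\frac{T(z)}z\log\frac{T(0)}{T(z)}\qquad\text{if } z>0\text{ and }T(z)>0.\tag{2.1}$$

### 2.3. Geometry of convex bodies

The Ulam floating bodies [HSW], or zonoid trimmed regions, of a random vector $X$ with a density are
$$M_r(X)=\{\mathbf E[gX]/\mathbf Eg:\ 0\le g\le1,\ \mathbf Eg\ge e^{-r}\},\qquad r\ge0,$$
where $g$ ranges over functions of $X$.

Let $X$ be uniform on a symmetric convex body $K$, and write $M_r=M_r(X)$ and $M=M_p$. For $u\ne0$, define $\psi_u$ by $\mathbf P(X_u\ge\psi_u(r))=e^{-r}$. This function is concave and increasing, and $\psi_u(\log2)=0$. With $\mathcal E$ a standard exponential variable, the support function of $M_r$ is
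$$h_r(u)=\mathbf E[X_u\mid X_u\ge\psi_u(r)]=\mathbf E\,\psi_u(r+\mathcal E)=\min_z\{z+e^r\mathbf E(X_u-z)_+\}.\tag{2.2}$$
The minimum is attained at $z=\psi_u(r)$. Thus $h_r(u)$ is concave and increasing in $r$, with $h_0=0$. It follows that
$$M_r\subset M_{ar}\subset aM_r\quad(a\ge1),\qquad h_r(u)\le\psi_u(r+1)\le2h_r(u)\quad(r\ge2).\tag{2.3}$$
Also $Z_1(X)=M_{\log2}\subset M\subset eZ_p(X)$.

Let $U_1,\dots,U_N$ be independent copies of $X$, and put $P_N=\operatorname{conv}\{\pm U_i\}$. As in [HPT, PTT], we take $V_i=U_i/\|U_i\|_K$, so that $P_N\subset K_N$. This inclusion loses only a constant factor in volume.

**Lemma 2.1.** *With probability at least $1-(2/e)^n$, we have $|P_N|\ge e^{-2}|K_N|$ and $\sigma_{P_N}(\theta)\asymp\sigma_{K_N}(\theta)$ for all $\theta$.*

*Proof.* The variables $\mathcal E_i=-n\log\|U_i\|_K$ are independent standard exponentials, independent of the $V_i$. Condition on the $V_i$, and triangulate $\partial K_N$ using its vertices. Let $\omega_F$ be the proportion of $K_N$ in the cone over a simplex $F$. Replacing each vertex $\pm V_i$ by $\pm U_i$ turns these cones into non-overlapping subsets of $P_N$. By Jensen's inequality,
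$$\frac{|P_N|}{|K_N|}\ge\sum_F\omega_F\prod_{i\in F}e^{-\mathcal E_i/n}\ge\exp\Bigl(-\sum_iw_i\mathcal E_i\Bigr),\qquad w_i=\frac1n\sum_{F\ni i}\omega_F.$$
Since $w_i\le1/n$ and $\sum w_i=1$, we have $\mathbf E\exp(\frac n2\sum w_i\mathcal E_i)\le2^n$. Markov's inequality gives the first claim.

On that event, each marginal density of $P_N$ is at most $e^2$ times that of $K_N$. This gives $\sigma_{P_N}\le e\sigma_{K_N}$, and (L2) gives the reverse comparison. ∎

**Lemma 2.2.** *Let $p\ge C$. With probability at least $1-e^{-np^2/4}$, every facet hyperplane of $P_N$ cuts off a proportion at most $p^2e^{-p}$ of $K$. The same bound holds for the hull of $N-1$ of the pairs $\pm U_i$.*

*Proof.* Since $2e^{-p}=n/N$, a union bound shows that the failure probability is at most
$$2^n\binom Nn(1-2p^2e^{-p})^{N-n-1}\le e^{n(p+1)-np^2/2}.\qquad∎$$

## 3. An estimate for caps of the $\ell_{3/2}$-ball

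For $a\ge0$, put $\beta(a)=\Gamma(\frac23(a+2))/\Gamma(\frac23(a+1))$. Let $B\subset\mathbb R^m$ be the $\ell_{3/2}$-ball of radius $(2m/3)^{2/3}/\beta(0)$, and let $Y$ be uniform on $B$. With this normalization, $\|Y\|_1$ is close to $m$. The key fact is that conditioning on a small cap lowers the $1$-norm, whatever the direction of the cap.

**Proposition 3.1.** *Let $C\sqrt{m\log m}\le r\le cm$. Every half-space $S$ with $\mathbf P(Y\in S)=e^{-r}$ satisfies*
$$\mathbf P\bigl(\|Y\|_1\le m-r/200\ \big|\ Y\in S\bigr)\ge1/2.$$

Following Bobkov and Nazarov [BN] and [PTT, Section 3], we treat all directions at once by expanding into monomials. For a vector $a$ of even non-negative integers, let $\mathbf P_a$ be the law on $B$ with density proportional to $\prod y_i^{a_i}$.

**Lemma 3.2.** *(a) For $0\le t\le m$, we have $\mathbf P(|\|Y\|_1-m|\ge t)\le Ce^{-ct^2/m}$.*

*(b) If $k=\sum a_i$ satisfies $C\sqrt{m\log m}\le k\le cm$, then $\mathbf P_a(\|y\|_1>m-k/100)\le1/m$.*

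*Proof.* Take independent gamma variables $G_0,\dots,G_m$, with shape $1$ for $G_0$ and shape $\alpha_i=\frac23(a_i+1)$ for $G_i$, $i\ge1$. The substitution $z_i=|y_i|^{3/2}$ turns $\mathbf P_a$ into a scaled Dirichlet law. Hence $\|y\|_1$ is distributed as
$$S_1\Bigl(\frac{S_2}m\Bigr)^{-2/3},\qquad S_1=\frac1{\beta(0)}\sum_{i=1}^mG_i^{2/3},\qquad S_2=\frac32\sum_{i=0}^mG_i.$$
Here $\mathbf EG_i^{2/3}=\beta(a_i)$. We claim that $\beta(j)\le\beta(0)(1+0.65j)$ for even $j$.

For $j=2$, this follows from $\beta(0)>0.659$ and $\beta(2)=\Gamma(8/3)<1.505$. For $j\ge4$, Jensen's inequality gives $\beta(j)\le(\frac23(j+1))^{2/3}$. The ratio of this bound to $1+0.65j$ decreases on $[4,\infty)$ and is below $0.63$ at $j=4$. This proves the claim.

Thus $\mathbf ES_1\le m+0.65k$, with equality for $k=0$, and $\mathbf ES_2=m+k+3/2$. The variable $G_i^{2/3}$ is log-concave, and its variance is at most $\alpha_i^{1/3}$ because $|x^{2/3}-1|\le|x-1|$. By (L1) and Bernstein's inequality, for $k,t\le m$ each of $S_1,S_2$ deviates from its mean by more than $t$ with probability at most
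$$2\exp\bigl(-c\min\{t^2/m,\ t(k+1)^{-1/6}\}\bigr).$$
For $k=0$ this gives (a). For (b), take $t=k/1000$ and use $2/3-0.65=1/60$. ∎

*Proof of Proposition 3.1.* Write $S=\{y_u\ge1\}$, $T(z)=\mathbf P(Y_u\ge z)$ and $\eta=-T'(1)/T(1)$. By (2.1), $\eta\ge r/2$.

To bound $\eta$ from above, put $h=h_B(u)$. The $2$-uniform convexity of $\ell_{3/2}$ [BCL] gives
$$\Bigl\|\frac{x-y}2\Bigr\|_B^2+\frac12\Bigl\|\frac{x+y}2\Bigr\|_B^2\le1\qquad(x,y\in B).$$
For $x,y\in B\cap S$, the second norm is at least $1/h$. The Brunn–Minkowski inequality then yields $e^{-r}\le(1-\frac1{2h^2})^{m/2}$, so $h^2\ge m/(4r)$. Since $T^{1/m}$ is concave on $(-\infty,h]$, we get $\eta\le m/(h-1)\le4\sqrt{mr}$.

Let $k$ be the even integer in $[\eta,\eta+2)$. It lies in the range of Lemma 3.2(b). From $T(z)\le T(1)e^{-\eta(z-1)}$ and Stirling's formula,
$$\mathbf EY_u^k\le2T(1)\,e^\eta\,k!\,\eta^{-k}\le C\sqrt k\,T(1).$$
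The event $\mathcal A=\{\|Y\|_1>m-k/100\}$ is invariant under changes of signs. In the expansions of $\mathbf EY_u^k$ and $\mathbf E[Y_u^k\mathbf 1_{\mathcal A}]$, therefore, only monomials with even exponents survive, and their coefficients are non-negative. Applying Lemma 3.2(b) to each of them gives
$$\mathbf P(\{Y_u\ge1\}\cap\mathcal A)\le\mathbf E[Y_u^k\mathbf 1_{\mathcal A}]\le\frac{\mathbf EY_u^k}m\le\frac{T(1)}2.$$
Since $k\ge r/2$, the proposition follows. ∎

## 4. From floating bodies to random polytopes

Comparisons of random polytopes with floating bodies go back to Bárány and Larman [BL]; see [DGT] for the high-dimensional setting. To control second moments, we need a comparison that is accurate up to a constant factor in volume. We use the notation of Section 2.3 and define the probability measure $\nu(S)=\mathbf E|P_N\cap S|/\mathbf E|P_N|$.

**Proposition 4.1.** *Let $K$ be symmetric and $C\sqrt n\le p\le n$.*

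*(a) We have $\frac12|M|\le\mathbf E|P_N|\le2|M|$, and $\operatorname{Var}|P_N\cap S|\le Cnp^{-2}|M|^2$ for every Borel set $S$.*

*(b) For every $\theta$, we have $\int x_\theta^2\,d\nu\le C(\sigma_M(\theta)+h_K(\theta)/p)^2$.*

*(c) If $\sigma_M(\theta)\ge Ch_K(\theta)/p$, then $\nu(|x_\theta|\ge c\sigma_M(\theta))\ge c$.*

We read off second moments from volumes of projective images, a device also used by Klartag [K]. Fix $v$ with $\varepsilon=h_K(v)\le1/10$, and put $\Phi(x)=x/(1+x_v)$. For $Q\subset K$, we have $|\Phi Q|=\int_Q(1+x_v)^{-n-1}dx$. The next identity is related to the connection between lift zonoids and random convex hulls in [KM].

**Lemma 4.2.** *Let $\Delta$ have the $\operatorname{Beta}(n+1,N-n)$ distribution, and put $\rho=\log(2/\Delta)$. Then $\mathbf E|\Phi P_N|=\mathbf E|M_\rho(\Phi X)|$.*

*Proof.* Both sides are continuous under uniformly small perturbations of $X$. So we may assume that $X$ is symmetric with a smooth, compactly supported density. Let $f$ be the density of $\Phi X$. Put
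$$G(u)=2\mathbf E((\Phi X)_u-1)_+,\qquad \delta(u)=2\mathbf P((\Phi X)_u\ge1).$$
The function $G$ is convex. Writing $G^*$ for its Legendre transform, we have
$$\nabla^2G(u)=\frac2{\|u\|_2}\int_{\{x_u=1\}}x\otimes x\,f(x)\,dx,\qquad G^*(\nabla G(u))=\langle u,\nabla G(u)\rangle-G(u)=\delta(u).$$

The polytope $\Phi P_N$ is the convex hull of $N$ independent segments through the origin. Each of them meets $\{x_u\ge1\}$ with probability $\delta(u)$. Summing the volumes of the cones over the facets gives
$$\mathbf E|\Phi P_N|=\binom Nn\frac{2^n}{n!}\,\mathbf E\bigl[|\det(\Phi U_1,\dots,\Phi U_n)|\,(1-\delta(u))^{N-n}\bigr],$$
where $u$ solves $(\Phi U_i)_u=1$ for $i\le n$.

By the affine Blaschke–Petkantschin formula, integrating first over the points in the hyperplane and then over $u$ introduces the Jacobian $|\det|/\|u\|_2^n$. By the integral Cauchy–Binet formula, the resulting integral of $2^n\det^2/\|u\|_2^n$ equals $n!\det\nabla^2G(u)$. Substituting $y=\nabla G(u)$, we obtain
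$$\mathbf E|\Phi P_N|=\binom Nn\int(1-\delta(u))^{N-n}\det\nabla^2G(u)\,du=\binom Nn\int(1-G^*(y))_+^{N-n}\,dy.$$
By duality, $G^*(y)=\min\{2\mathbf Eg:0\le g\le1,\ 2\mathbf E[g\,\Phi X]=y\}$. Every half-space with the origin on its boundary has probability $1/2$ for $\Phi X$. Comparing support functions therefore gives $\{G^*\le t\}=tM_{\log(2/t)}(\Phi X)$ for $0<t\le1$. Integration over these level sets completes the proof. ∎

*Proof of Proposition 4.1.* For $0\le g\le1$, put $g'=(1-\varepsilon)g/(1+X_v)$. Then $\mathbf E[g\,\Phi X]/\mathbf Eg=\Phi(\mathbf E[g'X]/\mathbf Eg')$. This identity and the analogous one for $\Phi^{-1}$ give
$$\Phi M_{r-3\varepsilon}\subset M_r(\Phi X)\subset\Phi M_{r+3\varepsilon}\qquad(r\ge\log2).$$
Suppose that $Q\subset Q'\subset aQ\cap K$ with $a\ge1$. Since $1+x_v\le a(1+ax_v)$ on $Q'/a$, a change of variables gives $|\Phi Q'|\le a^{2n+1}|\Phi Q|$. By (2.3), therefore,
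$$1-\frac{3n|r-p|}p\le\frac{|\Phi M_r|}{|\Phi M|}\le e^{3n|r-p|/p}.$$

We have $\rho-p=\log(n/(N\Delta))$, and the formula for beta moments gives $\mathbf Ee^{\sqrt n|\rho-p|}\le C$. For $n\varepsilon\le p$, Lemma 4.2 thus yields
$$\mathbf E|\Phi P_N|=\Bigl(1+O\Bigl(\frac{\sqrt n+n\varepsilon}p\Bigr)\Bigr)|\Phi M|.$$
The case $v=0$ is the first part of (a). Put $\chi(z)=\frac12[(1+z)^{-n-1}+(1-z)^{-n-1}]$. By symmetry,
$$\int\chi(x_v)\,d\nu=\Bigl(1+O\Bigl(\frac{\sqrt n+n\varepsilon}p\Bigr)\Bigr)\frac1{|M|}\int_M\chi(x_v)\,dx.\tag{4.1}$$
For $|z|\le1/10$, we have $1+n^2z^2/2\le\chi(z)\le e^{4n|z|}$ and $\chi(z)^2\le2\chi(2z)$.

Let $\omega=\sigma_M(\theta)+h_K(\theta)/p$ and $v=c_0\theta/(n\omega)$, with $c_0$ a small absolute constant. By (L1), the right side of (4.1) is bounded by a constant, both for $v$ and for $2v$. This proves (b), and shows that $\int\chi(x_v)^2d\nu\le C$.

Under the hypothesis of (c), the average over $M$ in (4.1) is at least $1+c_0^2/8$. The error term is as small as we like if the constants in the hypotheses are large. Hence $\int(\chi(x_v)-1)\,d\nu\ge c$. The Paley–Zygmund inequality gives $\nu(\chi(x_v)\ge1+c)\ge c$, and so $\nu(n|x_v|\ge c)\ge c$. This is (c).

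For the variance we use the Efron–Stein inequality, as in [R]. Let $P^i$ be the hull without $\pm U_i$, and put $D_i=|P_N|-|P^i|$. Then $\operatorname{Var}|P_N\cap S|\le\sum_i\mathbf ED_i^2$. For a facet $F\subset\{\langle x,u_F\rangle=1\}$ of $P^i$, let $\hat F=\operatorname{conv}(F\cup\{0\})$. Then
$$D_i^2\le\Bigl(\sum_F|\hat F|\,(|\langle U_i,u_F\rangle|-1)_+\Bigr)^2\le|P^i|\sum_F|\hat F|\,(|\langle U_i,u_F\rangle|-1)_+^2.$$
If $\mathbf P(X_u\ge1)=e^{-r}$, log-concavity gives $\mathbf P(X_u\ge1+z)\le e^{-r(1+z)}$ for $z\ge0$. For $r\ge p/2$, it follows that
$$\mathbf E(|X_u|-1)_+^2\le8p^{-2}\,\mathbf P(|X_u|>1).$$
Conditioning on $P^i$ and using Lemma 2.2, we obtain
$$\sum_i\mathbf ED_i^2\le\frac8{p^2}\mathbf E\Bigl[|P_N|\sum_i\ \sum_{F:\,|\langle U_i,u_F\rangle|>1}|\hat F|\Bigr]+N|K|^2e^{-np^2/4}.$$

A generic ray from the origin leaves $P_N$ through a simplicial facet. That facet is also a facet of $P^i$ for all but $n$ indices $i$. Hence the double sum is at most $n|P_N|$. Moreover, $|K|\le(Cn)^n|M|$ by (L1) and (L4). Consequently,
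$$\operatorname{Var}|P_N\cap S|\le Cnp^{-2}\bigl(\mathbf E|P_N|^2+|M|^2\bigr).$$
Taking $S=\mathbb R^n$ first shows that $\mathbf E|P_N|^2\le C|M|^2$. This completes (a). ∎

## 5. Proof of Theorem 1.1

Let $m=n-1$ and $H=p/1000$, and take $B$ and $Y$ from Section 3. Up to a diagonal linear map, the example is the unconditional convex body
$$K=\{(x_1,y)\in\mathbb R\times B:\ |x_1|\le H,\ \ |x_1|+\|y\|_1\le m-H\}.$$
Let $X=(X_1,Y')$ be uniform on $K$. We show that most of $K$ is close to $e_1^\perp$, whereas its floating body $M$ is thick in the direction $e_1$.

**Lemma 5.1.** *We have $\sigma_K(e_1)\le Cn/p$.*

*Proof.* The function $F(t)=\mathbf P(\|Y\|_1\le t)$ is log-concave. By Lemma 3.2(a), $F(m+H)\ge1/2$ and $F(m-H)\le Ce^{-cH^2/m}$. Hence $\log F$ has slope at least $cH/m$ on $(0,m-H]$. The density of $X_1$ is proportional to $F(m-H-|x_1|)$ on $[-H,H]$. So $|X_1|$ is stochastically dominated by an exponential variable with rate $cH/m$. ∎

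Let $D=\{y\in B:\|y\|_1\le m-2H\}$. Over this set, the fibres of $K$ have the maximal length $2H$.

**Lemma 5.2.** *We have $\mathbf P(Y'\in D)\ge e^{-p/4}$. Every half-space $S\subset\mathbb R^m$ with $\mathbf P(Y'\in S)=e^{-p-1}$ satisfies $\mathbf P(Y'\in D\mid Y'\in S)\ge1/2$.*

*Proof.* By dilation,
$$\mathbf P(Y\in D)\ge\Bigl(\frac{m-2H}{m+H}\Bigr)^mF(m+H)\ge e^{-p/4}.$$
The density of the law of $Y'$ with respect to that of $Y$ is constant on $D$ and attains its maximum there. This maximum therefore lies in $[1,e^{p/4}]$. This gives the first claim, as well as $\mathbf P(Y\in S)\ge e^{-2p}$.

We also have $\mathbf P(Y\in S)\le e^{-p/2}$. Otherwise, Proposition 3.1 applied to a half-space $S'\subset S$ with $\mathbf P(Y\in S')=e^{-p/2}$ would give
$$\mathbf P(Y'\in S)\ge\mathbf P(Y\in S'\cap D)\ge\tfrac12e^{-p/2}>e^{-p-1}.$$
Hence Proposition 3.1 applies to $S$, and $\mathbf P(Y'\in D\mid Y'\in S)\ge\mathbf P(Y\in D\mid Y\in S)\ge1/2$. ∎

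**Lemma 5.3.** *We have $\sigma_M(e_1)\ge cp\sqrt{p/n}$.*

*Proof.* Put $\delta=(np)^{-1/2}$ and $\tau=\delta/H$. Fix $u\in e_1^\perp$ with $h_M(u)=1$. We claim that
$$h_M(u+\tau e_1)\ge1+c/n.\tag{5.1}$$
By (2.3), $z_0=\psi_u(p+1)$ lies in $[1,2]$. The measure $\mathbf P(X_u\in\cdot\,,\ Y'\in D)$ has an even log-concave density $f$. Lemma 5.2 and (2.1) give $f(z_0)\ge cpe^{-p}$. The same bound then holds on all of $[-z_0,z_0]$.

By (2.2), there is $z\ge0$ such that $h_M(u+\tau e_1)=z+e^p\mathbf E(X_u+\tau X_1-z)_+$. Also $\varphi(t)=t+e^p\mathbf E(X_u-t)_+\ge1$ for all $t$. Given $Y'$, the variable $X_1$ is symmetric. Hence
$$\mathbf E[(X_u+\tau X_1-z)_+\mid Y']-(X_u-z)_+\ge0.$$
If $Y'\in D$, then $\tau X_1$ is conditionally uniform on $[-\delta,\delta]$. If moreover $|X_u-z|\le\delta/2$, the difference above is at least $\delta/16$. Thus
$$h_M(u+\tau e_1)\ge\varphi(z)+\frac{\delta e^p}{16}\int_{z-\delta/2}^{z+\delta/2}f.$$
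If $z\le z_0+\delta/4$, the last term is at least $cp\delta^2=c/n$. Otherwise $\varphi(z)\ge1+c\delta\ge1+c/n$, because $\varphi'\ge1-1/e$ on $[z_0,\infty)$. This proves (5.1).

Put $\gamma=c/n$, with $c\le1/2$ as in (5.1). The function $t\mapsto h_M(u+te_1)$ is even and convex, so
$$h_M(u+te_1)\ge1-\gamma+\gamma|t|/\tau\qquad\text{for all }t.$$
Let $Q=M\cap e_1^\perp$, which is also the projection of $M$ onto $e_1^\perp$. As $u$ was arbitrary,
$$M\supset[-\gamma/\tau,\gamma/\tau]\times(1-\gamma)Q.$$
The first marginal of $M$ has maximal density $|Q|/|M|$. By (L2), $\sigma_M(e_1)\ge c|M|/|Q|\ge c/(n\tau)=cH\sqrt{p/n}$. ∎

*Proof of Theorem 1.1.* We have $h_K(e_1)/p\le1$ and $\sigma_M(e_1)\ge cn^{1/4}$, so Proposition 4.1(c) applies. By part (a) and Chebyshev's inequality, with probability at least $1-Cn/p^2$,
$$|P_N|\le3|M|\qquad\text{and}\qquad|P_N\cap\{|x_1|\ge c\sigma_M(e_1)\}|\ge c|M|.$$
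Intersect this event with that of Lemma 2.1. Lemmas 5.1 and 5.3 then give
$$\frac{\sigma_{K_N}(e_1)}{\sigma_K(e_1)}\ge c\,\frac{p^{5/2}}{n^{3/2}},\qquad|K_N|\le C|M|.$$
Both statements are invariant under diagonal maps, and such a map makes $K$ isotropic. In that position $\sigma_K(e_1)=L_K$, which gives the first assertion. The inclusion $M\subset eZ_p(X)$ and the upper bound in (L4) yield $|K_N|^{1/n}\le CL_K\sqrt{p/n}$, which gives the second. ∎

## 6. Proof of Theorem 1.2

For a random vector $X$, let $\Lambda(\xi)=\log\mathbf Ee^{X_\xi}$, let $\Lambda^*$ be its Legendre transform, and put $A(\xi)=\nabla^2\Lambda(\xi)$. The tilt of $X$ by $\xi$ has density $e^{x_\xi-\Lambda(\xi)}$ with respect to the law of $X$. Its covariance is $A(\xi)$. We first need a precise volume estimate. The idea of controlling $\log\det A$ by thin-shell bounds is due to Eldan and Klartag [EK].

**Lemma 6.1.** *Let $X$ have a compactly supported log-concave density on $\mathbb R^n$, and let $t\ge1$. Then*
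$$\int e^{-t\Lambda^*}=(2\pi/t)^{n/2}\sqrt{\det\operatorname{Cov}X}\;e^{O(n/t)}.$$
*Under the probability density proportional to $e^{-t\Lambda^*}$, the function $W=t\Lambda^*$ has mean and variance $n/2+O(n/t)$.*

*Proof.* Add to $X$ an independent Gaussian vector with covariance $\varepsilon\,\mathrm{Id}$. The Legendre transforms increase to $\Lambda^*$ as $\varepsilon\downarrow0$, so it suffices to treat the perturbed vector. For it, $A$, $A^{-1}$ and all higher derivatives of $\Lambda$ are bounded. This justifies the integrations by parts below.

Write $\mathbb E$ for the mean under the density proportional to $e^{-W}$. For a vector field $v$, put $d^*v=\langle v,\nabla W\rangle-\operatorname{div}v$. Then
$$\mathbb E[\varphi\,d^*v]=\mathbb E\langle v,\nabla\varphi\rangle,\qquad\mathbb E(d^*v)^2=\mathbb E\langle\nabla^2W\,v,v\rangle+\mathbb E\operatorname{Tr}\bigl((Dv)^2\bigr).\tag{6.1}$$
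Parametrize $x=\nabla\Lambda(\xi)$, so that $\nabla W=t\xi$ and $\nabla^2W=tA^{-1}$. Put $a=t\,\mathbb E\langle A\xi,\xi\rangle$ and $g=\nabla_\xi\log\det A$. Two integrations by parts give
$$a=\mathbb E\operatorname{div}_x(A\xi)=n+\mathbb E\langle\xi,g\rangle=n+t^{-1}\,\mathbb E\operatorname{div}_xg.$$
If $\tilde X$ denotes the standardized tilt of $X$ by $\xi$, then
$$\operatorname{div}_xg=\operatorname{Tr}(A^{-1}\nabla_\xi^2\log\det A)=\operatorname{Var}\|\tilde X\|_2^2-2n-\|\mathbf E\tilde X^{\otimes3}\|_{HS}^2.$$
By (L5), it follows that $|a-n|\le10n/t$.

Now take $v=A\xi$. Its derivative with respect to $x$ is similar to $\mathrm{Id}+\mathbf E[\langle\tilde X,A^{1/2}\xi\rangle\tilde X\otimes\tilde X]$. Hence (6.1) and (L5) give $\operatorname{Cov}(W,d^*v)=a$ and $\mathbb E(d^*v)^2\le3a-n+8a/t$. Since $\operatorname{Var}(W-\frac12d^*v)\ge0$,
$$\operatorname{Var}W\ge\frac{a+n}4-\frac{2a}t.$$

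Next take $v=x$, and put $b=\mathbb E\langle\nabla^2W\,x,x\rangle$. The Brascamp–Lieb inequality [BrL] states that $\operatorname{Var}\varphi\le\mathbb E\langle(\nabla^2W)^{-1}\nabla\varphi,\nabla\varphi\rangle$. Apply it to $\varphi=W-\frac12d^*v$, whose gradient is $\frac12(\nabla W-\nabla^2W\,x)$. By (6.1), this gives
$$\operatorname{Var}W-n+\frac{b+n}4\le\frac{a-2n+b}4.$$
So $\operatorname{Var}W\le(a+n)/4$, and hence $\operatorname{Var}W=n/2+O(n/t)$.

Finally, let $z(t)$ be the logarithm of the ratio of $\int e^{-t\Lambda^*}$ to the claimed main term. Then $z''(t)=(\operatorname{Var}W-n/2)/t^2=O(n/t^3)$. By Laplace's method, $z(t)\to0$ as $t\to\infty$. Therefore $z'=O(n/t^2)$ and $z=O(n/t)$. Since $\mathbb EW=n/2-tz'(t)$, the lemma follows. ∎

From now on, dilate $K$ by $1/L_K$, so that the uniform vector $X$ on $K$ is standardized. Put
$$\mathcal C_r=\{\Lambda^*\le r\},\qquad\mathcal F_r=\{x:\ x_u\le\psi_u(r)\text{ for all }u\ne0\}.$$
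For comparisons of the following type between these two sets, see also [BC].

**Lemma 6.2.** *For $C\le r\le n/2$, we have $\mathcal C_{r-1-\log r}\subset\mathcal F_r\subset M_r\subset\mathcal C_r$. All four sets have volume*
$$(4\pi er/n)^{n/2}\exp\bigl(O(r+nr^{-1}\log r)\bigr).$$

*Proof.* By concavity, $X_u$ is stochastically dominated by $\psi_u(r)+\psi_u'(r)(\mathcal E-r)$. If $x_u>\psi_u(r)$, testing with $\xi=(1-1/r)u/\psi_u'(r)$ gives $\Lambda^*(x)>r-1-\log r$. This is the first inclusion. The second follows from (2.2). The third follows from Jensen's inequality, which gives $h_r(\xi)\le r+\Lambda(\xi)$.

Apply Lemma 6.1 with $t=n/(2r)$. The upper bound follows from $|\mathcal C_r|\le e^{tr}\int e^{-t\Lambda^*}$. By Chebyshev's inequality, at least half of this integral comes from the set where $|\Lambda^*-r|\le d$, with $d=C(1+r^2/n)$. Hence $|\mathcal C_{r+d}|\ge\frac12e^{t(r-d)}\int e^{-t\Lambda^*}$. Since $\mathcal C_r\supset\frac r{r+d}\mathcal C_{r+d}$, the lower bound for $|\mathcal C_r|$ follows. Replacing $r$ by $r-1-\log r$ changes the estimate only within the stated error. ∎

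We fix the parameters
$$s=\lceil n/(2p)\rceil,\qquad q_0=p^2/n+\log p,\qquad\Omega=(2\pi e/s)^{n/2}.$$
They satisfy $p\le n/s\le2p$, $sp\le n/2+p$ and $sq_0\ge p/2+s\ge\sqrt n$. On the event of Lemma 2.2, $P_N\supset\mathcal F_{p-2\log p}$. Lemma 6.2 therefore gives
$$|M|\ge\Omega e^{-Csq_0},\qquad|M_{4p}|^{1/n}\ge1.9\,|M|^{1/n},\qquad|P_N|\ge\Omega e^{-Csq_0},\tag{6.2}$$
where the last bound holds on that event.

**Lemma 6.3.** *Let $q\ge q_0$, $\theta\ne0$ and $\xi=c_1q\theta/\|X_\theta\|_{L^q}$, where $c_1$ is a small absolute constant. Put*
$$\Psi_\xi(x)=\tfrac12\inf\{\Lambda^*(x')+\Lambda^*(x'')-x'_\xi:\ x'+x''=2x\}.$$
*Then $\int e^{-s\Psi_\xi}\le(2\pi/s)^{n/2}e^{Csq}$.*

*Proof.* Expanding the exponential and using (L1) gives $\Lambda(2\xi)\le q$. By convexity, $\Lambda(\xi)$ and $\langle\nabla\Lambda(\xi),\xi\rangle$ are also at most $q$.

Consider the sum of $X$ and an independent tilt of $X$ by $\xi$. Its covariance is $\mathrm{Id}+A(\xi)$, and the Legendre transform of its log-Laplace transform at $2x$ is at most $2\Psi_\xi(x)+\Lambda(\xi)$. Lemma 6.1 with $t=s/2$ gives
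$$\int e^{-s\Psi_\xi}\le(2\pi/s)^{n/2}\,e^{Csq}\,\det\Bigl(\frac{\mathrm{Id}+A(\xi)}2\Bigr)^{1/2}.$$
By (L5), $\frac d{dr}\log\det(\mathrm{Id}+A(r\xi))\le\sqrt{8n\langle A(r\xi)\xi,\xi\rangle}$. Integrating over $[0,1]$ and using the Cauchy–Schwarz inequality, we obtain
$$\log\det\frac{\mathrm{Id}+A(\xi)}2\le\sqrt{8n\langle\nabla\Lambda(\xi),\xi\rangle}\le\sqrt{8nq}\le C\Bigl(sq+\frac ns\Bigr)\le Csq.\qquad∎$$

Let $\mu_*$ be the probability measure with density proportional to $e^{-s\Lambda^*}$.

**Lemma 6.4.** *Let $Y$ either have law $\mu_*$ or be uniform on $M$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of its covariance. Then*
$$\lambda_k\le C\max\{q_0/k,\ 1/s\}\quad(q_0\le k\le n),\qquad(\mathbf E\|Y\|_2^{sq_0})^{1/(sq_0)}\le C(\sqrt p+q_0).$$

*Proof.* By Lemma 6.1 and (6.2), in both cases $Y$ has density at most $e^{Csq_0}(s/2\pi)^{n/2}e^{-s\Lambda^*}$. Since $\Psi_\xi(x)\le\Lambda^*(x)-x_\xi/2$, Lemma 6.3 and symmetry give $\mathbf Ee^{s|Y_\xi|/2}\le e^{Csq}$. Hence
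$$\|Y_\theta\|_{L^{sq}}\le C\|X_\theta\|_{L^q}\qquad(q\ge q_0).\tag{6.3}$$

Let $\Pi_k$ be the projection onto the span of the first $k$ eigenvectors. For $k\ge q_0$, take $q=\max\{q_0,k/s\}$, so that $q\le k\le sq$. Then $Z_k(\Pi_kY)\subset CZ_q(\Pi_kX)$. Comparing volumes by (L4) gives $\lambda_k\le Cq/k$.

Now take $k=\min\{n,\lfloor sq_0\rfloor\}$. The sphere in the range of $\Pi_k$ has a $\frac12$-net with at most $5^k$ points. Applying (6.3) with $q=q_0$ on this net, together with (L1), gives $\mathbf E\|\Pi_kY\|_2^2\le Cq_0^2$. The remaining eigenvalues sum to at most $Cn/s\le Cp$. The second claim now follows from (L3) and (6.3). ∎

For the largest eigenvalues of $M$ we must gain a further factor $p/n$. It comes from the curvature of $\partial M$.

**Lemma 6.5.** *For every $\theta$, we have $\sigma_M(\theta)\le C\sqrt{p/n}\,\|X_\theta\|_{L^{q_0}}$.*

*Proof.* Assume $\|\theta\|_2=1$, and put $R=\|X_\theta\|_{L^{q_0}}$. Differentiating (2.2) gives Dupin's classical formulas:
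$$\nabla h_p(u)=\mathbf E[X\mid X_u\ge\psi_u(p)],\qquad\nabla^2h_p(u)=\frac{\operatorname{Cov}(X\mid X_u=\psi_u(p))}{\psi_u'(p)}.\tag{6.4}$$
The hyperplanes involved meet the interior of $K$, so this Hessian is continuous and has rank $n-1$. Thus $\partial M$ is of class $C^2$ with positive curvature. Each $x\in\partial M$ is the barycentre of the cap determined by its outer normal $u$. We bound the Hessian on a set of points $x$ of substantial cone measure $\mu_M$.

*The caps.* Let $\mathcal B\subset\partial M$ be the set of points on whose cap $|X_\theta|$ has mean greater than $bR$, where $b$ is a large constant. Split such a cap into two halves at the median of $X_\theta$. Their barycentres $x',x''$ lie in $M_{p+1}\subset\mathcal C_{p+1}$ and satisfy
$$x'+x''=2x,\qquad\max\{|x'_\theta|,|x''_\theta|\}\ge bR/2.$$
Take $\xi$ from Lemma 6.3 with $q=q_0$. Then $\min\{\Psi_\xi,\Psi_{-\xi}\}\le p+1-cbq_0$ on the set $\{tx:\frac12\le t\le1,\ x\in\mathcal B\}$, whose volume is at least $\frac12\mu_M(\mathcal B)|M|$. Lemma 6.3 and (6.2) give $\mu_M(\mathcal B)\le e^{(C-cb)sq_0}$. Fix $b$ so that this is at most $0.01$. For $x\notin\mathcal B$, (L1) shows that $X_\theta^2$ has mean at most $CR^2$ on the cap. In particular, $x_\theta^2\le CR^2$.

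*The sections.* For $x\notin\mathcal B$, we also have $\operatorname{Var}(X_\theta\mid X_u=\psi_u(p))\le CR^2$. This is trivial if $\theta$ is parallel to $u$. Otherwise, on the cap we can write $X_\theta=a_0+a_1\zeta_1+a_2\zeta_2$, where $(\zeta_1,\zeta_2)$ is standardized and log-concave, $\zeta_1$ is an affine function of $X_u$, and $|a_2|\le CR$. By symmetry of $K$, the density of $\zeta_1$ is maximal at the base of the cap. By (L2), the conditional density of $\zeta_2$ there is at most $Ce^{-c|t|}$. This gives the variance bound.

*The denominator.* By Minkowski's first inequality and (6.2),
$$\int\frac{h_{4p}(u)}{h_p(u)}\,d\mu_M\ge1.9.$$
The integrand is at most $4$ by (2.3). It is therefore at least $3/2$ on a set of measure at least $0.16$. On this set, (2.2) and concavity give
$$\tfrac12h_p(u)\le h_{4p}(u)-h_p(u)\le3p\,\psi_u'(p).$$

*Conclusion.* Let $Y$ have density proportional to $e^{-W}$, where now $W=\frac12\|\cdot\|_M^2$. Then $x=Y/\|Y\|_M$ has law $\mu_M$, and $\sigma^2:=\mathbf EY_\theta^2=(n+2)\sigma_M(\theta)^2$. By Legendre duality,
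$$(\nabla^2W(Y))^{-1}=h_p(u)\nabla^2h_p(u)+x\otimes x.$$
The preceding bounds and (6.4) show that $\langle(\nabla^2W(Y))^{-1}\theta,\theta\rangle\le CpR^2$ with probability at least $0.15$.

Let $e^{-w}$ be the density of $Y_\theta$. The Brascamp–Lieb inequality on the slices $\{y_\theta=t\}$, $t\ne0$, gives
$$w''(t)=\mathbf E[\partial_\theta^2W\mid Y_\theta=t]-\operatorname{Var}(\partial_\theta W\mid Y_\theta=t)\ge\mathbf E\bigl[\langle(\nabla^2W)^{-1}\theta,\theta\rangle^{-1}\bigm|Y_\theta=t\bigr];$$
see [BrL, Theorem 4.2]. Choose $t_0$ with $\mathbf P(|Y_\theta|>t_0)=0.05$. By (L2), $e^{-w}\le C/\sigma$. By convexity, $w'(t_0)\le e^{-w(t_0)}/\mathbf P(Y_\theta>t_0)\le C/\sigma$. Therefore
$$\frac{0.1}{CpR^2}\le\int_{-t_0}^{t_0}w''e^{-w}\le\frac C{\sigma^2}.$$
This proves the lemma. ∎

The last lemma allows us to sum directional bounds without losing a logarithm.

**Lemma 6.6.** *Let $Z$ be symmetric, standardized and log-concave in $\mathbb R^k$. There is a random vector $\Theta$ with $\frac17\mathrm{Id}\preceq\mathbf E\,\Theta\otimes\Theta\preceq\mathrm{Id}$, all of whose values $\theta$ satisfy $\|Z_\theta\|_{L^k}\le4k$.*

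*Proof.* Let $f$ be the density of $Z$. Ball's symmetric convex bodies $\mathcal K_r$ [BGVV, Section 2.5] satisfy
$$f(0)\int_{\mathcal K_{k+j}}|x_\theta|^j\,dx=\mathbf E|Z_\theta|^j\quad(j\ge0),\qquad\mathcal K_r\subset\mathcal K_{r'}\subset\frac{r'}r\mathcal K_r\quad(r\le r').$$
For $Q=\mathcal K_{k+2}$, the cases $j=0,2,k$ give $\sigma_Q(\theta)\le\|\theta\|_2$ and $\|Z_\theta\|_{L^k}\le4h_Q(\theta)$.

Let $Y$ have density proportional to $e^{-k\|y\|_Q}$, so that $\operatorname{Cov}Y\preceq6\,\mathrm{Id}$. Let $G$ be an independent standard Gaussian vector, and let $e^{-w}$ be the density of $Y+G$. Differentiating either factor of the convolution gives
$$\Theta:=\nabla w(Y+G)=\mathbf E[\,k\nabla\|\cdot\|_Q(Y)\mid Y+G\,]=\mathbf E[G\mid Y+G].$$
The first representation gives $h_Q(\Theta)\le k$, and the second gives $\mathbf E\,\Theta\otimes\Theta\preceq\mathrm{Id}$. The Cramér–Rao inequality gives $\mathbf E\,\Theta\otimes\Theta\succeq(\operatorname{Cov}(Y+G))^{-1}\succeq\frac17\mathrm{Id}$. ∎

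*Proof of Theorem 1.2.* We work on the events of Lemmas 2.1 and 2.2. By (6.2), $|K_N|^{1/n}\ge c\sqrt{p/n}$. By Lemma 2.1 and (L1), it therefore suffices to show that, with the stated probability, two thirds of $P_N$ lie in the centred Euclidean ball of radius $C(p+p^5/n^3)^{1/2}$.

*Case 1: $p\ge n^{2/3}$.* Here $q_0\le2p^2/n\le2p/s$. Let $\lambda_j$ be the covariance eigenvalues of $M$, and put $k=\lfloor q_0\rfloor$. Apply Lemma 6.6 to $\Pi_kX$. By Lemma 6.5 and (L1),
$$\sum_{j\le k}\lambda_j\le7\,\mathbf E\,\sigma_M(\Theta)^2\le C\,\frac pn\,q_0^2.$$
By Lemma 6.4, the other eigenvalues sum to at most $C(q_0\log(es)+p)\le Cp$. Hence $I(M)^2\le C(p+p^5/n^3)$.

Now apply Lemma 6.6 to $X$ itself. By (L4), $h_K(\Theta)\le Cn$. Proposition 4.1(b) gives
$$\int\|x\|_2^2\,d\nu\le7\,\mathbf E\int x_\Theta^2\,d\nu\le C\Bigl(I(M)^2+\frac{n^2}{p^2}\Bigr)\le C\Bigl(p+\frac{p^5}{n^3}\Bigr).$$
So a ball $S$ of the required radius has $\nu(S)\ge0.9$. By Proposition 4.1(a) and Chebyshev's inequality, $|P_N\cap S|\ge\frac23|P_N|$ with probability at least $1-Cn/p^2\ge1-Cn^{-1/3}$.

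*Case 2: $p\le n^{2/3}$.* Here $q_0\le C\sqrt p$. Let
$$Q_N=\Bigl\{\sum_it_iU_i:\ \|t\|_1\le1,\ \|t\|_\infty\le1/s\Bigr\}.$$
This is the convex hull of the signed averages of $s$ distinct sample points. Let $Q_N'$ be its Euclidean $(1/p)$-neighbourhood. We first show that $Q_N'$ contains most of $P_N$.

By [PTT, Lemma 5.2], with probability at least $1-e^{-cn}$, every signed sum of $n$ distinct points $V_i$ has Euclidean norm at most $Cnp$. By convexity, the same holds for the $U_i$.

A uniform point in the cone over a facet $\operatorname{conv}\{v_1,\dots,v_n\}$ of $P_N$ is $\sum t_iv_i$, with $t$ uniform on $\{t_i\ge0,\sum t_i\le1\}$. The variables $\zeta_i=(t_i-1/s)_+$ are non-negative and exchangeable, and $\mathbf E\zeta_1^2\le2e^{-n/s}/n^2\le2e^{-p}/n^2$. As in [KK], expanding the square gives
$$\mathbf E\Bigl\|\sum\zeta_iv_i\Bigr\|_2^2\le\mathbf E\zeta_1^2\cdot\max_\pm\Bigl\|\sum\pm v_i\Bigr\|_2^2\le Cp^2e^{-p}\le\frac1{6p^2}.$$
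Since $\sum(t_i-\zeta_i)v_i\in Q_N$, at least five sixths of $P_N$ lie in $Q_N'$.

Next, for every $x$ and $\xi$, a union bound and Chernoff's inequality give
$$\mathbf P(x\in Q_N')\le2^s\binom Ns\exp\bigl(-s(x_\xi-\|\xi\|_2/p-\Lambda(\xi))\bigr).$$
We have $2^s\binom Ns\le(2ep\,e^p)^s$ and $\Lambda(\xi)\ge\log\cosh(\mathbf E|X_\xi|)\ge c\|\xi\|_2-1$. Optimizing over $\xi$, with $a=1+C/p\le2$, we obtain
$$\mathbf P(x\in Q_N')\le e^{sp+Cs\log p}\,e^{-s\Lambda^*(x/a)}.$$
By Lemmas 6.1 and 6.4, it follows that
$$\mathbf E|Q_N'\cap\{\|x\|_2>2R\}|\le\Omega\,e^{Csq_0}\mu_*(\|x\|_2>R)\le\Omega\,\Bigl(\frac{C\sqrt p}R\Bigr)^{sq_0}.$$
Take $R$ to be a large multiple of $\sqrt p$. By Markov's inequality and (6.2), outside an event of probability $e^{-sq_0}\le e^{-\sqrt n}$, this volume is at most $|P_N|/6$. Then two thirds of $P_N$ lie in the ball of radius $2R$.

Undoing the dilation by $1/L_K$ completes the proof. ∎
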